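\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}
\title[STLCT phase retrieval among all signals]{The exact stability rate for STLCT phase retrieval of Gaussian shift-invariant signals among all signals}
\author{Claude}
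\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal $f$ in the Gaussian shift-invariant space $V_\beta^\infty(\varphi)$ is determined by its phaseless short-time linear canonical transform (STLCT) on $\frac\beta2\Z\times\R$, with local Lipschitz stability, as long as it is compared only with signals from the same space. In this paper, we ask what these measurements say when the competing signal is arbitrary. We first show that uniqueness persists, and that $\beta/2$ is the largest window spacing for which it does. We then find the exact stability rate. At noise level $\delta$, the worst $L^2$ error on an interval is asymptotic to
$$C\sqrt{\log(1/\delta)}\,\exp\Bigl(-\tfrac{2\sqrt2\pi\sigma}{\beta}\sqrt{\log(1/\delta)}\Bigr),$$
where $\sigma^2$ is the variance of $\varphi$ and $C$ is explicit. Moreover, the set of all signals consistent with the data, taken modulo the global phase and rescaled, converges to a two-dimensional parallelogram. Finally, we show that finitely many additional samples never restore H\"older stability, while one additional window position does so if and only if its offset satisfies a Diophantine condition. For almost every offset the error is $\delta^{1/2+o(1)}$, and the exponent $1/2$ is optimal. The results include the Gabor transform.
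\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval is the problem of recovering a function, up to a unimodular constant, from the moduli of linear measurements. In ptychography the measurements are values of a short-time Fourier transform, which is called the Gabor transform when the window is the Gaussian $\varphi(t)=e^{-t^2/(2\sigma^2)}$. The modulus of the Gabor transform on the whole plane determines every square-integrable signal. The stability of this recovery is related to the connectivity of the spectrogram \cite{ADGY,GR}, and local Lipschitz stability in $L^2$ has recently been proved at finite combinations of Hermite functions \cite{BDPRT}.

In practice the window is moved in equal steps, so that the data are known only on a set of lines $\alpha\Z\times\R$. No such set gives uniqueness in $L^2(\R)$ \cite{AW,GLbarrier}, although suitable uniformly discrete sets do \cite{DGLT}. The signals that are not determined are even dense, while the Gaussian itself is determined by a sufficiently fine lattice \cite{ABSW}. Wellershoff \cite{Wel} described the pairs of entire functions of finite order whose moduli agree on two, or on infinitely many equidistant, parallel lines. Three parallel lines with rationally independent distances determine every signal \cite{Wel,Lie}, see also \cite{Jam}. These results on lines are qualitative.

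Quantitative results are available under a signal model. Consider the Gaussian shift-invariant space
$$V_\beta^\infty(\varphi)=\Bigl\{\sum_{k\in\Z}c_k\varphi(\cdot-\beta k):\ c\in\ell^\infty(\Z)\Bigr\},\qquad \beta>0.$$
Grohs and Liehr \cite{GLstable} proved that its elements can be stably recovered from Gabor magnitudes on $\frac\beta2\Z\times\R$. Cheng, Wu and Xian \cite{CWX} extended this to the short-time linear canonical transform (STLCT) with a chirp-modulated Gaussian window, and improved the constants. Their estimate bounds the distance between $f$ and $g$ on an interval by a multiple of the discrepancy of their measurements. It requires that \emph{both} $f$ and $g$ belong to $V_\beta^\infty(\varphi)$.

A physical signal is not known to belong to this space. What one can check is that some $f\in V_\beta^\infty(\varphi)$ fits the data to an accuracy $\delta$. This leads to the following question.
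\begin{quote}
\emph{If an arbitrary signal $g$ has nearly the same phaseless STLCT on $\frac\beta2\Z\times\R$ as a given $f\in V_\beta^\infty(\varphi)$, how far from $f$ can it be?}
\end{quote}
The biorthogonal expansions of \cite{GLstable,CWX} are not available for such a $g$. In view of the counterexamples above, the answer is not clear even for exact data.

The purpose of this paper is to answer this question. First, we show that the lines $\alpha\Z\times\R$ determine every $f\in V_\beta^\infty(\varphi)$ among all signals if and only if $\alpha\le\beta/2$, see Theorem~\ref{thm.unique}. Thus the spacing used in \cite{GLstable,CWX} is exactly the critical one. Next, we prove our main result, see Theorem~\ref{thm.main} and Corollary~\ref{cor.main}. For $\alpha=\beta/2$ and every nonzero $f\in V_\beta^\infty(\varphi)$, the largest possible $L^2$ distance from $f$ to $g$ on an interval, modulo the global phase, is
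\begin{equation}\label{eq.intro}
(C+o(1))\sqrt{\log(1/\delta)}\,\exp\Bigl(-\frac{2\sqrt2\pi\sigma}{\beta}\sqrt{\log(1/\delta)}\Bigr),\qquad\delta\to0,
\end{equation}
with an explicit constant $C>0$. This rate is slower than every power of $\delta$ and faster than every power of $1/\log(1/\delta)$. No smoothness, decay or norm bound is imposed on $g$. We also identify all the possible errors: to first order they are the products of $f$ with a two-parameter family of ripples of period $\beta/2$. Finally, we show that one more window position restores H\"older stability exactly when its offset is not too well approximable by rationals, see Theorem~\ref{thm.holder}, and that no finite number of extra samples can do so, see Proposition~\ref{prop.finite}. To our knowledge, these are the first sharp stability results for Gabor phase retrieval from a discrete set of window positions with an unrestricted competitor.

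The upper bounds rest on a quantitative form of the reflection argument for parallel lines, which is familiar from \cite{MW,Wel,Lie}. We combine it with the imaginary period of Gaussian shift-invariant signals exploited in \cite{GRS,Gro}, and with the Poisson--Jensen inequality in a strip. The extremal signals are built from the maximally flat filters of Butterworth \cite{But}.

The paper is organized as follows. Section~\ref{sec.prelim} contains the preliminaries. Uniqueness is treated in Section~\ref{sec.unique} and the exact stability rate in Section~\ref{sec.stable}. Section~\ref{sec.holder} deals with additional measurements. The main technical proposition is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec.prelim}

In this section, we fix the notation and translate the problem into one about entire functions.

\subsection{Phaseless STLCT measurements}
Let $\mathbf A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ be a real matrix with $ad-bc=1$ and $b>0$, and let $\check\varphi(t)=e^{i\pi at^2/b}\varphi(t)$. As in \cite{CWX}, the measurements of a signal $g$ are $M_g:=|S^{\mathbf A}_{\check\varphi}g|^2$, where
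$$S^{\mathbf A}_{\check\varphi}g(x,t)=\frac1{\sqrt{ib}}\int_\R g(u)\overline{\check\varphi(u-x)}\,e^{\frac{i\pi}{b}(au^2-2tu+dt^2)}\,du .$$
By Plancherel's theorem, $\|M_g(x,\cdot)\|_{L^1}=\|g\,\varphi(\cdot-x)\|_{L^2}^2$. The natural class of all signals is therefore
$$\U:=\Bigl\{g\in L^2_{\rm loc}(\R):\ \|g\|_\U:=\sup_{x\in\R}\|g\,\varphi(\cdot-x)\|_{L^2}<\infty\Bigr\}.$$
It contains $L^2(\R)$ and $L^\infty(\R)$. Restricting the supremum to $x\in\alpha\Z$ gives an equivalent norm, since both are equivalent to $\sup_x\|g\|_{L^2(x,x+1)}$.

For a set $X\subset\R$ of window positions and a compact interval $I$ of positive length, put
$$\Delta_X(f,g):=\sup_{x\in X}\|M_f(x,\cdot)-M_g(x,\cdot)\|_{L^1(\R)},\qquad d_I(f,g):=\min_{\tau\in\T}\|f-\tau g\|_{L^2(I)} .$$
For $X=\frac\beta2\Z$, the discrepancy $\Delta_X$ is the mixed norm used in \cite{GLstable,CWX}. We use $L^2(I)$ in place of $L^\infty(I)$, because a tall and narrow spike changes the data arbitrarily little. The quantity to be determined is the modulus of continuity at $f$,
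$$\Omega_X(\delta):=\sup\bigl\{d_I(f,g):\ g\in\U,\ \Delta_X(f,g)\le\delta\bigr\}.$$

From now on we normalize $2\sigma^2=1$, so that $\varphi(t)=e^{-t^2}$. The general case follows by a dilation, see Corollary~\ref{cor.main}. Given a spacing $\alpha>0$ and a noise level $0<\delta<1$, we write
$$\lambda:=\frac\pi\alpha,\qquad R:=\sqrt{\log(1/\delta)} .$$
Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $f,\alpha,\beta,I$ and other fixed parameters, but never on $g$ or $\delta$. The notation $u\lesssim v$ stands for the weaker relation $u\le e^{CR}v$.

\subsection{The associated entire functions}
For $g\in\U$ define
$$G(z)=\W g(z):=\int_\R g(u)e^{-(u-z)^2}du,\qquad z=x+iy .$$
We always write $F=\W f$ and $G=\W g$. The function $G$ is entire, and
\begin{equation}\label{eq.G}
G(x+iy)e^{-y^2}=\int_\R g(u)\varphi(u-x)e^{2iy(u-x)}du .
\end{equation}
Hence $|G(x+iy)|\le C\|g\|_\U e^{y^2}$. Moreover $M_g(x,t)=b^{-1}|G(x+iy)|^2e^{-2y^2}$ with $y=\pi(ax-t)/b$, and so
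\begin{equation}\label{eq.data}
\|M_f(x,\cdot)-M_g(x,\cdot)\|_{L^1}=\frac1\pi\int_\R\bigl||F(x+iy)|^2-|G(x+iy)|^2\bigr|e^{-2y^2}dy .
\end{equation}
In particular, $\Delta_X$ does not depend on $\mathbf A$. By \eqref{eq.G} and Plancherel's theorem,
\begin{equation}\label{eq.planch}
\|g\|_{L^2(I)}^2\le C\int_\R|G(iy)|^2e^{-2y^2}dy,\qquad g\in\U .
\end{equation}

\begin{lemma}\label{lem.inv}
If $G$ is entire and $|G(x+iy)|\le Ce^{\kappa y^2}$ with $\kappa<1$, then $G=\W g$ for the bounded function $g(u)=\pi^{-1}\int_\R G(u+iy)e^{-y^2}dy$.
\end{lemma}

\begin{proof}
For real $x$, the mean value property gives $\W g(x)=\pi^{-1}\iint G(x+u+iy)e^{-u^2-y^2}du\,dy=G(x)$.
\end{proof}

Now let $f=\sum_kc_k\varphi(\cdot-\beta k)\in V_\beta^\infty(\varphi)$. Then $f$ is real analytic, and
\begin{equation}\label{eq.F}
F(z)=\sqrt{\pi/2}\,\sum_{k\in\Z}c_ke^{-(z-\beta k)^2/2},\qquad |F(x+iy)|\le Ce^{y^2/2}.
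\end{equation}
The function
$$\Theta(z):=e^{z^2/2}F(z)=\sqrt{\pi/2}\,\sum_{k\in\Z}c_ke^{-\beta^2k^2/2}e^{\beta kz}$$
has period $2\pi i/\beta$. If $\Delta_{\{0\}}(f,g)\le\delta$, then \eqref{eq.data} and \eqref{eq.F} give
\begin{equation}\label{eq.tail}
\int_{|y|>Y}\bigl(|F(iy)|^2+|G(iy)|^2\bigr)e^{-2y^2}dy\le\pi\delta+Ce^{-Y^2},\qquad Y>0 .
\end{equation}
For $\nu\in\R$, Lemma~\ref{lem.inv} and a Gaussian integral show that $e^{i\nu z}F(z)=\W(U_\nu f)(z)$, where
\begin{equation}\label{eq.U}
U_\nu f(t):=e^{\nu^2/2}e^{2i\nu t}\sum_{k\in\Z}c_ke^{-i\nu\beta k}\varphi(t-\beta k).
\end{equation}
If $f\ne0$, the functions $U_\nu f$, $\nu\in\R$, are linearly independent on $I$, because they are analytic and their transforms are linearly independent.

\subsection{Theta functions and Butterworth polynomials}
For $0<q<1$ let $\vartheta_q(w)=\sum_{n\in\Z}q^{n^2}w^n$. By Jacobi's triple product identity, the zeros of $\vartheta_q$ in $\C\setminus\{0\}$ are the points $-q^{2j+1}$, $j\in\Z$, and they are simple.

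The Butterworth polynomial of degree $n$ is
$$B_n(w):=\prod_{j=1}^n\bigl(1-e^{-i\pi(2j-1)/(2n)}w\bigr).$$
Its zeros are the roots of $1+w^{2n}$ in the upper half-plane. Hence $B_n(w)B_n(-w)=1+w^{2n}$, and
\begin{equation}\label{eq.B1}
|B_n(w)|^2=1+w^{2n},\qquad w\in\R .
\end{equation}
Expanding the product, we also get
\begin{equation}\label{eq.B2}
|B_n(w)-1-ib_nw|\le n^2|w|^2\quad\text{if } n|w|\le1,\qquad b_n:=\frac1{\sin(\pi/2n)}=\frac{2n}\pi+O(1/n).
\end{equation}

\section{Uniqueness of STLCT phase retrieval among all signals}\label{sec.unique}

In this section, we determine the spacings $\alpha$ for which the measurements on $\alpha\Z\times\R$ distinguish each $f\in V_\beta^\infty(\varphi)$ from all other signals in $\U$. The relevant property of $f$ is the following.

\smallskip
\noindent\textbf{Condition $(\mathbf Z)$.} There is no $\zeta\in\C$ with $\Re\zeta\notin\alpha\Z$ such that $F$ vanishes at every point of $\zeta+2\alpha\Z$.
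\smallskip

That progressions of zeros are the obstruction to uniqueness from parallel lines is known from \cite{Wel}. We begin by locating the progressions that can occur in $V_\beta^\infty(\varphi)$. The zero count follows \cite{GRS}, and the critical case needs a separate argument.

\begin{lemma}\label{lem.prog}
Let $0<\alpha\le\beta/2$ and $0\ne f\in V_\beta^\infty(\varphi)$. If $F$ vanishes on $\zeta+2\alpha\Z$, then $\alpha=\beta/2$, $\Re\zeta\in\frac\beta2+\beta\Z$, and all zeros of $F$ are simple. In particular, $f$ satisfies Condition $(\mathbf Z)$.
\end{lemma}

\begin{proof}
Let $J(x)$ be the mean of $\log|\Theta(x+iy)|$ over a period in $y$. By \eqref{eq.F}, $J(x)\le x^2/2+C$. By Jensen's formula in the variable $e^{\beta z}$, the function $J$ is convex, and its slope jumps by at least $\beta$ at the real part of each zero. The progression of zeros thus gives $J(x)\ge\frac{\beta}{4\alpha}x^2-Cx$ for large $x$. Hence $\alpha=\beta/2$.

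The hypothesis now reads $c*\psi=0$, where $\psi_n=e^{-(\zeta+\beta n)^2/2}$. So the nonzero periodic distribution $\sum_kc_ke^{iks}$ is annihilated by the smooth function
$$\sum_n\psi_ne^{ins}=e^{-\zeta^2/2}\vartheta_q(e^{is-\beta\zeta}),\qquad q=e^{-\beta^2/2}.$$
This function has a real zero only if $\Re\zeta\in\frac\beta2+\beta\Z$. In that case it has exactly one zero modulo $2\pi$, which is simple. The distribution is therefore a point mass, that is, $c_k=c_0w^k$ with $|w|=1$. Then $\Theta(z)$ is a multiple of $\vartheta_q(we^{\beta z})$, whose zeros are simple.
\end{proof}

\begin{theorem}\label{thm.unique}
Let $\alpha>0$ and $0\ne f\in V_\beta^\infty(\varphi)$. The following are equivalent.
\begin{enumerate}
\item $f$ satisfies Condition $(\mathbf Z)$.
\item Every $g\in\U$ with $\Delta_{\{0,\alpha\}}(f,g)=0$ belongs to $\T f$.
\item Every $g\in\U$ with $\Delta_{\alpha\Z}(f,g)=0$ belongs to $\T f$.
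\end{enumerate}
These statements hold for all nonzero $f\in V_\beta^\infty(\varphi)$ if and only if $\alpha\le\beta/2$.
\end{theorem}

\begin{proof}
Let $r_xz:=2x-\bar z$ denote the reflection in the line $\Re z=x$.

Assume (1) and $\Delta_{\{0,\alpha\}}(f,g)=0$, and put $m=G/F$. By \eqref{eq.data} and the identity theorem, $m(z)\overline{m(r_xz)}=1$ for $x=0,\alpha$. Hence $m$ has period $2\alpha$, and it is unimodular on all lines $\Re z\in\alpha\Z$. It has no poles on these lines, and by Condition $(\mathbf Z)$ it has none elsewhere. By reflection it has no zeros. Since $F$ and $G$ have finite order, $m=e^h$ with a polynomial $h$. Periodicity gives $h(z)=h(0)+ik\lambda z$ with $k\in\Z$, and $|m(iy)|=1$ forces $k=0$. This proves (2), and clearly (2) implies (3).

Suppose that (1) fails at $\zeta$. Then $w=e^{i\lambda\zeta}$ is not real, and
$$G(z):=\frac{e^{i\lambda z}-\bar w}{e^{i\lambda z}-w}\,F(z)$$
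is entire. The bound $|G|\le Ce^{y^2/2}$ holds outside small discs around $\zeta+2\alpha\Z$, and inside them by the maximum principle. By Lemma~\ref{lem.inv}, $G=\W g$ with $g\in L^\infty(\R)$. Since $e^{i\lambda z}$ is real for $\Re z\in\alpha\Z$, we have $\Delta_{\alpha\Z}(f,g)=0$, while $g\notin\T f$. So (3) fails.

For $\alpha\le\beta/2$, statement (1) holds by Lemma~\ref{lem.prog}. For $\alpha>\beta/2$, take the rapidly decaying sequence $c_k=e^{-(\alpha\beta-\beta^2/2)k^2-\alpha\beta k/2}$. Then $\Theta(z)$ is a multiple of $\vartheta_q(e^{\beta(z-\alpha/2)})$ with $q=e^{-\alpha\beta}$. It vanishes on $-\frac\alpha2+\frac{i\pi}\beta+2\alpha\Z$, so (1) fails.
\end{proof}

\section{Stability of STLCT phase retrieval among all signals}\label{sec.stable}

We now turn to noisy data. Whenever uniqueness holds at $f$, the size of the error is governed by
$$\varepsilon_\delta:=\frac{2}{\pi\lambda}\,Re^{-\lambda R}.$$
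The following theorem describes the whole set of signals that are consistent with the data, up to an error of order $\varepsilon_\delta/R$.

\begin{theorem}\label{thm.main}
Let $\alpha>0$, and let $0\ne f\in V_\beta^\infty(\varphi)$ satisfy Condition $(\mathbf Z)$, which is automatic if $\alpha\le\beta/2$. As $\delta\to0$, the Hausdorff distance in $L^2(I)$ between the sets
\begin{align*}
\mathcal G_\delta&:=\bigl\{g\in\U:\ \Delta_{\alpha\Z}(f,g)\le\delta\bigr\},\\
\mathcal P_\delta&:=\bigl\{\tau\bigl(f+i\varepsilon_\delta(u\,U_\lambda f+v\,U_{-\lambda}f)\bigr):\ \tau\in\T,\ u,v\in[-1,1]\bigr\}
\end{align*}
is $O(e^{-\lambda R})$. Consequently,
\begin{equation}\label{eq.main}
\Omega_{\alpha\Z}(\delta)=\Gamma_{f,I}\,\varepsilon_\delta\bigl(1+O(1/R)\bigr),
\end{equation}
where
$$\Gamma_{f,I}:=\max_\pm\,\min_{s\in\R}\|U_\lambda f\pm U_{-\lambda}f-sf\|_{L^2(I)}>0 .$$
\end{theorem}

For $\alpha=\beta/2$, formula \eqref{eq.U} becomes $U_{\pm\lambda}f(t)=e^{\lambda^2/2}e^{\pm4\pi it/\beta}f(t)$. To first order, $g$ then differs from $f$ only by an amplitude ripple $\sin(4\pi t/\beta)$ and a phase ripple $\cos(4\pi t/\beta)$. The dilation $t\mapsto\sqrt2\sigma t$ multiplies $\Delta_X$ by a constant, and this changes $R$ only by $O(1/R)$. We thus obtain the following precise form of \eqref{eq.intro}.

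\begin{corollary}\label{cor.main}
Let $\varphi(t)=e^{-t^2/(2\sigma^2)}$ with any $\sigma>0$, and put $\lambda=2\sqrt2\pi\sigma/\beta$. For every nonzero $f\in V_\beta^\infty(\varphi)$,
$$\lim_{\delta\to0}\frac{\Omega_{\frac\beta2\Z}(\delta)}{Re^{-\lambda R}}=\frac{4e^{\lambda^2/2}}{\pi\lambda}\max\Bigl\{\bigl\|f\sin\tfrac{4\pi\,\cdot}{\beta}\bigr\|_{L^2(I)},\ \min_{s\in\R}\bigl\|f\,(\cos\tfrac{4\pi\,\cdot}{\beta}-s)\bigr\|_{L^2(I)}\Bigr\}.$$
\end{corollary}

\begin{remark}[Comparison with \cite{CWX,GLstable}]
For $g\in V_\beta^\infty(\varphi)$, \cite[Theorem 4.2]{CWX} gives an error $O(\delta)$, with a constant that depends on the number, spacing and height of anchor points. Corollary~\ref{cor.main} shows that every H\"older estimate is lost when the assumption on $g$ is dropped. On the other hand, the limit is at most $\frac{4}{\pi\lambda}e^{\lambda^2/2}\|f\|_{L^2(I)}$. So the leading term of the relative error is bounded independently of $f$ and $I$, and anchor points do not enter it. The remainder in \eqref{eq.main} does depend on $f$ and $I$, and we do not claim that it is uniform.
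\end{remark}

The proof of Theorem~\ref{thm.main} relies on the next proposition. It says that, up to the height at which the measurements of $f$ fall below the noise, $G/F$ is essentially the exponential of a periodic function.

\begin{proposition}\label{prop.key}
Let $0\ne f\in V_\beta^\infty(\varphi)$ satisfy Condition $(\mathbf Z)$. Let $X$ be a finite set with $\{0,\alpha\}\subset X\subset[-\alpha,\alpha]$, and let $E\ge\|f\|_\U$. There are constants $C,C_0,C_1>0$ and $\theta\in(0,\frac12]$, with $\theta=\frac12$ if $\alpha\le\beta/2$, such that the following holds for all small $\delta$. Suppose that
$$\|g\|_\U\le E,\qquad\Delta_X(f,g)\le\delta,\qquad1\le T\le R-C_0 .$$
Then $\eta_T:=e^{\theta(T^2-R^2)+C_1R}\le e^{-2\lambda R}$, and there is a series $P(z)=\sum_{k\in\Z}p_ke^{ik\lambda z}$ with real coefficients such that:
\begin{enumerate}
\item[(i)] $|G(iy)-e^{iP(iy)}F(iy)|\le\eta_Te^{y^2/2}$ for $|y|\le T$;
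\item[(ii)] $|p_k|\le CR^2e^{-|k|\lambda(T+1)}$ for $k\ne0$;
\item[(iii)] $|p_k\sin(k\lambda x_0)|\le\eta_Te^{-|k|\lambda(T+1)}$ for all $k$ and all $x_0\in X\cap(0,\alpha)$;
\item[(iv)] $|p_{\pm1}|\le\varepsilon_\delta+Ce^{-\lambda R}$, provided that $-\alpha\in X$ and $T=R-C_0$.
\end{enumerate}
\end{proposition}

The proof of Proposition~\ref{prop.key} is given in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
We start with an observation. Suppose that $g\in\mathcal G_\delta$, and that for some $\tau\in\T$ and $s_\pm\in[-1,1]$ we have
\begin{equation}\label{eq.obs1}
\bigl|G(iy)-\tau(1+is_+e^{-\lambda y}+is_-e^{\lambda y})F(iy)\bigr|\le CR^4e^{-2\lambda(R-|y|)}e^{y^2/2},\qquad|y|\le R/2 .
\end{equation}
Then
\begin{equation}\label{eq.obs2}
\|g-\tau(f+is_+U_\lambda f+is_-U_{-\lambda}f)\|_{L^2(I)}\le CR^4e^{-2\lambda R}.
\end{equation}
Indeed, apply \eqref{eq.planch} to the difference. The range $|y|\le R/2$ is controlled by \eqref{eq.obs1}. The remaining range contributes $O(e^{-R^2/5})$ to the integral, by \eqref{eq.F} and \eqref{eq.tail}.

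\smallskip
\noindent\textbf{Step 1: Every element of $\mathcal G_\delta$ is close to $\mathcal P_\delta$.}
Let $g\in\mathcal G_\delta$. For $x\in\alpha\Z$ we have $\|g\,\varphi(\cdot-x)\|_{L^2}^2\le\|f\|_\U^2+1$, so $\|g\|_\U\le E$ with $E$ independent of $g$ and $\delta$. Apply Proposition~\ref{prop.key} with $X=\{-\alpha,0,\alpha\}$ and $T=R-C_0$. By (ii),
$$e^{iP(iy)}=e^{ip_0}\bigl(1+ip_1e^{-\lambda y}+ip_{-1}e^{\lambda y}\bigr)+O\bigl(R^4e^{-2\lambda(R-|y|)}\bigr),\qquad|y|\le R/2 .$$
Together with (i), this gives \eqref{eq.obs1} with $\tau=e^{ip_0}$ and $s_\pm=p_{\pm1}$. By \eqref{eq.obs2} and (iv), the distance from $g$ to $\mathcal P_\delta$ is $O(e^{-\lambda R})$.

\smallskip
\noindent\textbf{Step 2: Every element of $\mathcal P_\delta$ is close to $\mathcal G_\delta$.}
Both sets are invariant under $\T$, so we may take $\tau=1$. Let $u,v\in[-1,1]$. With a constant $C_2$ to be chosen, put
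$$n=\lceil R/\lambda\rceil,\qquad R'=R+C_2/R,\qquad s=e^{-\lambda R'},\qquad m(z)=B_n(use^{i\lambda z})\,B_n(vse^{-i\lambda z}).$$
By Lemma~\ref{lem.inv}, $mF=\W g$ for a bounded function $g$. For $x\in\alpha\Z$ the numbers $e^{\pm i\lambda(x+iy)}$ are real, so \eqref{eq.B1} gives
$$0\le|m(x+iy)|^2-1\le s^{2n}\bigl(e^{2n\lambda y}+e^{-2n\lambda y}+1\bigr).$$
By \eqref{eq.data} and \eqref{eq.F}, for $R\ge C_2$,
$$\Delta_{\alpha\Z}(f,g)\le Cs^{2n}e^{n^2\lambda^2}=Ce^{(n\lambda-R')^2-R'^2}\le Ce^{(\lambda+1)^2-2C_2}\,\delta ,$$
where $C$ does not depend on $C_2$. We fix $C_2$ so large that $g\in\mathcal G_\delta$. By \eqref{eq.B2}, the estimate \eqref{eq.obs1} holds with $\tau=1$, $s_+=ub_ns$ and $s_-=vb_ns$. Since $b_ns=\varepsilon_\delta+O(e^{-\lambda R})$, the claim follows from \eqref{eq.obs2}.

\smallskip
\noindent\textbf{Step 3: The modulus of continuity.}
Let $h=uU_\lambda f+vU_{-\lambda}f$ with $u,v\in[-1,1]$. Since $\|f\|_{L^2(I)}>0$, the minimizing phase in $d_I(f,f+i\varepsilon_\delta h)$ is $1+O(\varepsilon_\delta)$. Hence
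$$d_I(f,f+i\varepsilon_\delta h)=\varepsilon_\delta\min_{s\in\R}\|h-sf\|_{L^2(I)}+O(\varepsilon_\delta^2).$$
The minimum is a norm of $(u,v)\in\R^2$, because $f$, $U_\lambda f$ and $U_{-\lambda}f$ are linearly independent on $I$. Its maximum over $[-1,1]^2$ is attained at a vertex and equals $\Gamma_{f,I}>0$. Now \eqref{eq.main} follows from Steps 1 and 2.
\end{proof}

\begin{remark}
Step 1 uses only the three window positions $-\alpha,0,\alpha$ and a bound for $\|g\|_\U$. The signals in Step 2 are finite linear combinations of the functions $U_{k\lambda}f$. They are bounded and analytic, and they are Schwartz functions if $c$ decays rapidly. So the rate is not caused by rough competitors.
\end{remark}

\section{H\"older stability from one additional window position}\label{sec.holder}

The errors found in Theorem~\ref{thm.main} reflect the periodicity of the scan. This is reminiscent of the raster grid pathology in blind ptychography, where the window is unknown, the ambiguity is exact, and the remedy is to perturb the scan \cite{Fan}. In this section, we determine when one extra window position removes the slow rate. For $\xi\in(0,1)$ put
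$$D(\xi):=\limsup_{k\to\infty}\frac1{k^2}\log\frac1{\dist(k\xi,\Z)}\in[0,\infty].$$
We have $D(\xi)=\infty$ for rational $\xi$, and also for some Liouville numbers. We have $D(\xi)=0$ for every irrational $\xi$ that is not a Liouville number, and so for almost every $\xi$.

\begin{theorem}\label{thm.holder}
Let $0<\alpha\le\beta/2$, $0\ne f\in V_\beta^\infty(\varphi)$, $\xi\in(0,1)$ and $X=\alpha\Z\cup\{\xi\alpha\}$.
\begin{enumerate}
\item There is $\gamma>0$ with $\Omega_X(\delta)=O(\delta^\gamma)$ as $\delta\to0$ if and only if $D(\xi)<\infty$.
\item If $D(\xi)=0$, then $\Omega_X(\delta)=\delta^{1/2+o(1)}$.
\item Even with all window positions, $\Omega_\R(\delta)\ge c\,\delta^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Small divisors.}
Let $D(\xi)<A<\infty$, so that $|\sin\pi k\xi|\ge ce^{-Ak^2}$ for all $k\ne0$. Let $\Delta_X(f,g)\le\delta$. As before, $\|g\|_\U$ is bounded. We apply Proposition~\ref{prop.key} to the positions $\{0,\xi\alpha,\alpha\}$, with $\theta=\frac12$. Fix $\kappa,K>0$, and let $|y|\le T-\kappa R$. In the series for $P(iy)-p_0$, we use (iii) for $0<|k|\le KR$ and (ii) for $|k|>KR$. Together with (i), this gives a number $\tau_T=e^{ip_0}\in\T$ such that
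\begin{equation}\label{eq.sd}
|G(iy)-\tau_TF(iy)|\lesssim\mathcal E_T\,e^{y^2/2},\qquad|y|\le T-\kappa R,
\end{equation}
where
$$\mathcal E_T:=e^{\frac12(T^2-R^2)+AK^2R^2}+e^{-\lambda\kappa KR^2}.$$
Take $T=R/2$, $\kappa=1/4$ and $AK^2=1/8$. Then $\mathcal E_T\le2e^{-cR^2}$. By \eqref{eq.planch} and \eqref{eq.tail} with $Y=R/4$, we get $d_I(f,g)=O(\delta^\gamma)$ for some $\gamma>0$. This proves the sufficiency in (1).

\smallskip
\noindent\textbf{Step 2: The upper bound in (2).}
Let $D(\xi)=0$ and $0<\kappa<1/6$. Take $K=1/(\lambda\kappa)$ and $A=\kappa/K^2$, so that $\mathcal E_T\le2e^{\frac12(T^2-R^2)+\kappa R^2}$. Put $\tau=\tau_{2\kappa R}$. Evaluating \eqref{eq.sd} at a fixed $y$ with $F(iy)\ne0$, we find that $|\tau_T-\tau|\lesssim\mathcal E_T$ for $2\kappa R\le T\le R-C_0$.

Given $|y|\le(1-3\kappa)R$, choose $T=|y|+2\kappa R$. Then $T^2\le y^2+4\kappa R^2$, and \eqref{eq.sd} yields
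$$|G(iy)-\tau F(iy)|e^{-y^2}\lesssim e^{-(\frac12-3\kappa)R^2}.$$
By \eqref{eq.planch} and \eqref{eq.tail} with $Y=(1-3\kappa)R$, we obtain $d_I(f,g)\lesssim\delta^{1/2-3\kappa}$. Since $e^{CR}=\delta^{-o(1)}$ and $\kappa$ is arbitrary, the upper bound follows. The lower bound in (2) is a consequence of (3).

\smallskip
\noindent\textbf{Step 3: Proof of (3).}
Let $h_N(t)=e^{2iNt}\varphi(t)$ and $g=f+\frac12\sqrt\delta\,h_N$. We have $\|h_N\|_\U\le1$, and $|\W h_N(x+iy)|e^{-y^2}\le Ce^{-(y+N)^2/2}$ by \eqref{eq.G}. By \eqref{eq.F}, the cross term in \eqref{eq.data} tends to zero as $N\to\infty$, uniformly in $x$. So $\Delta_\R(f,g)\le\delta$ for large $N$. By the Riemann--Lebesgue lemma, the distance in $L^2(I)$ from $h_N$ to $\C f$ tends to $\|\varphi\|_{L^2(I)}$. Hence $\Omega_\R(\delta)\ge\frac12\|\varphi\|_{L^2(I)}\sqrt\delta$.

\smallskip
\noindent\textbf{Step 4: The necessity in (1).}
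Let $D(\xi)=\infty$ and fix $n\ge2$. Constants may now depend on $n$. There are arbitrarily large $k$ such that
$$\dist(k\xi,\Z)\le s^n,\qquad\text{where }\nu=k\lambda,\quad s=e^{-n\nu^2}.$$
Define $g$ by $G(z)=B_n(se^{i\nu z})F(z)$. By \eqref{eq.U}, $s^j\|U_{j\nu}f\|_{L^\infty}\le Ce^{-(nj-j^2/2)\nu^2}$, and $nj-j^2/2$ is strictly increasing for $0\le j\le n$. Hence, as $k\to\infty$,
\begin{equation}\label{eq.liou}
g(t)=f(t)+se^{\nu^2/2}\bigl(ib_ne^{2i\nu t}f_\nu(t)+o(1)\bigr),\qquad f_\nu:=\sum_jc_je^{-i\nu\beta j}\varphi(\cdot-\beta j),
\end{equation}
uniformly in $t$. The functions $f_\nu$, $\nu\in\R$, form a compact subset of $L^2(I)\setminus\{0\}$. By the Riemann--Lebesgue lemma, the distance from $e^{2i\nu t}f_\nu$ to $\C f$ is therefore bounded below for large $\nu$. Thus $d_I(f,g)\ge cs$.

For $x\in\frac\alpha k\Z$ the number $e^{i\nu(x+iy)}$ is real. By \eqref{eq.B1}, the quantity \eqref{eq.data} is then at most $Cs^{2n}e^{n^2\nu^2}=Cs^n$. By \eqref{eq.liou}, $g$ is bounded uniformly in $k$. So \eqref{eq.G} and Plancherel's theorem show that the right side of \eqref{eq.data} is a Lipschitz function of $x$, uniformly in $k$. Since $\dist(\xi\alpha,\frac\alpha k\Z)\le\alpha s^n$, we conclude that $\Delta_X(f,g)\le Cs^n$. Hence $\Omega_X(Cs^n)\ge cs$ along a sequence $s\to0$. This excludes every $\gamma>1/n$, and $n$ is arbitrary.
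\end{proof}

\begin{remark}[Comparison with \cite{Wel,Lie}]
The positions $0,\xi\alpha,\alpha$ give uniqueness in $L^2(\R)$ exactly when $\xi$ is irrational \cite{Wel,Lie}. Steps 1 and 2 use only these three positions and a bound for $\|g\|_\U$. They therefore give a quantitative form of that theorem at every nonzero signal in $V_\beta^\infty(\varphi)$. Step 4 shows that irrationality alone is not enough for a H\"older estimate.
\end{remark}

We finish by showing that the additional line cannot be replaced by a finite set.

\begin{proposition}\label{prop.finite}
Let $\alpha>0$, $0\ne f\in V_\beta^\infty(\varphi)$, and let $\Lambda\subset\R^2$ be finite. For all small $\delta$ there is $g\in L^\infty(\R)$ such that
$$\Delta_{\alpha\Z}(f,g)\le\delta,\qquad\max_\Lambda|M_f-M_g|\le\delta,\qquad d_I(f,g)\ge e^{-CR}.$$
\end{proposition}

\begin{proof}
Let $z_1,\dots,z_N$ be the points $x+i\pi(ax-t)/b$ with $(x,t)\in\Lambda$. Put $n=\lceil R\rceil$ and $s=e^{-Kn}$, where $K$ is a large constant. For $u$ in the unit sphere of $\R^{N+1}$, let
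$$m_u(z)=\prod_{k=1}^{N+1}B_n(su_ke^{ik\lambda z}).$$
By the Borsuk--Ulam theorem, there is $u$ with $|m_u(z_j)|=|m_{-u}(z_j)|$ for all $j$. Define $g$ by $G=m_uF$. Since $B_n(w)B_n(-w)=1+w^{2n}$, we have
$$|m_u(z_j)|^2=|m_u(z_j)m_{-u}(z_j)|=1+O(s^{2n}e^{Cn}).$$
For $x\in\alpha\Z$, \eqref{eq.B1} gives $0\le|m_u(x+iy)|^2-1\le Cs^{2n}e^{Cn|y|}$. So both discrepancies are at most $Cs^{2n}e^{Cn^2}$, which is at most $\delta$ if $K$ is large.

Now expand $m_u$ in powers of $s$. By \eqref{eq.U}, the term of degree $j\le(N+1)n$ contributes to $g$ a function bounded by $(Cns)^je^{Cj^2}$. If $K$ is large, the terms with $j\ge2$ have sum $O(n^2s^2)$. Hence
$$g=f+ib_ns\sum_{k=1}^{N+1}u_kU_{k\lambda}f+O(n^2s^2).$$
Linear independence on $I$ gives $d_I(f,g)\ge cns\ge e^{-CR}$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop.key}}\label{app}

Put $m=G/F$ and $\delta_T:=e^{T^2-R^2}$, and recall that $r_xz=2x-\bar z$. The constants implied by $\lesssim$ below do not depend on $T$ or $C_0$, and $C_1$ is taken larger than all of them. Since $\delta_T\le e^{-C_0R}$, we can then choose $C_0$ so that $\eta_T\le e^{-2\lambda R}$. In particular, each quantity that is shown to be $\lesssim\delta_T^\theta$ is small. We divide the proof into five steps.

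\smallskip
\noindent\textbf{Step 1: Analytic continuation of the data.}
Fix $x\in X$ and put
$$k_g(s)=\int_\R g(u+s)\overline{g(u)}\,\varphi(u+s-x)\varphi(u-x)\,du .$$
Since $\varphi(v+s)\varphi(v)=e^{-s^2/2}\varphi(v+s/2)^2$, the Cauchy--Schwarz inequality gives $|k_g(s)|\le E^2e^{-s^2/2}$. The identity
$$G(z)\overline{G(r_xz)}\,e^{2(z-x)^2}=\int_\R k_g(s)e^{2s(z-x)}ds$$
holds for $\Re z=x$ by \eqref{eq.G}, and hence for all $z$. The same is true for $f$. By Fourier inversion and \eqref{eq.data}, $|k_g-k_f|\le\delta$. We use this bound for $|s|\le2R$ and the Gaussian bound for $|s|>2R$. For every fixed $L$ we obtain
\begin{equation}\label{eq.cont}
\bigl|G(z)\overline{G(r_xz)}-F(z)\overline{F(r_xz)}\bigr|\lesssim\delta e^{2(\Im z)^2},\qquad|\Re z|\le L .
\end{equation}

Let $Z$ be the zero set of $F$. Since $\Theta$ is periodic, each vertical strip contains finitely many points of $Z$ modulo $2\pi i/\beta$. For the same reason, given $L$ and $\rho>0$, we have $|F(z)|\ge ce^{(\Im z)^2/2}$ if $|\Re z|\le L$ and $\dist(z,Z)\ge\rho$. Hence
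\begin{equation}\label{eq.refl}
\bigl|m(z)\overline{m(r_xz)}-1\bigr|\lesssim\delta_T,\qquad x\in X,
\end{equation}
whenever $|\Re z|\le L$, $|\Im z|\le T+7$, and both $z$ and $r_xz$ are at distance at least $\rho$ from $Z$.

\smallskip
\noindent\textbf{Step 2: Matching the zeros of $F$ and $G$.}
Let $Z'=Z\cup\bigcup_{x\in X}r_xZ$. Fix $\ell\ge5\alpha$ such that $Z'$ misses the lines $\Re z=\pm\ell$. By periodicity, we can choose $T'\in[T+5,T+6]$ so that $Z'$ is at distance at least $c_*$ from the boundary of
$$Q:=\{|\Re z|<\ell,\ |\Im z|<T'\},$$
where $c_*>0$ does not depend on $T$. Let $\mu_\zeta\ge0$ be the order of vanishing of $F$ at $\zeta$, and let $\mu\ge1$ be a bound for $\mu_\zeta$ in the strip $|\Re\zeta|\le\ell$.

For $\zeta\in Z'$ in this strip, we call the points $\zeta+2\alpha n$ and $-\bar\zeta+2\alpha n$, $|n|\le N$, the \emph{orbit} of $\zeta$. They form a chain in which neighbours are exchanged by $r_0$ or $r_\alpha$. We take $N\ge\ell/\alpha$ so large that each of the two full progressions, unless it is contained in $Z$, has a point outside $Z$ with $|n|\le N$. We then take $\rho<\frac14\min\{1,\alpha,c_*\}$ so small that the disc of radius $3\rho$ around any orbit point contains no point of $Z'$ other than its centre. There are finitely many $\zeta$ modulo the period, so $N$ and $\rho$ can be chosen independently of $\zeta$ and $T$. Write $D_\omega$ for the disc of radius $\rho$ around $\omega$, and take $L$ so large that all these discs lie in $|\Re z|\le L$.

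Let $\zeta\in Z'\cap Q$, and let $\omega$ belong to its orbit. By \eqref{eq.refl}, $m$ has no zeros or poles on $\partial D_\omega$. Put
$$s_j(\omega):=\frac1{2\pi i}\int_{\partial D_\omega}(z-\omega)^j\frac{m'(z)}{m(z)}\,dz,\qquad0\le j\le\mu .$$
Then $s_0(\omega)+\mu_\omega$ is the number of zeros of $G$ in $D_\omega$. For $j\ge1$, $s_j(\omega)$ is the sum of $(z-\omega)^j$ over these zeros. Let $r_x\omega$, $x\in\{0,\alpha\}$, be a neighbour of $\omega$ in the chain. The residue theorem gives
$$s_j(\omega)+(-1)^j\overline{s_j(r_x\omega)}=\frac1{2\pi i}\int_{\partial D_\omega}(z-\omega)^j\,d\log\bigl(m(z)\overline{m(r_xz)}\bigr).$$
By \eqref{eq.refl}, the logarithm has a single-valued branch of size $\lesssim\delta_T$ on $\partial D_\omega$. Integrating by parts, we get
\begin{equation}\label{eq.chain}
s_0(r_x\omega)=-s_0(\omega),\qquad\bigl||s_j(r_x\omega)|-|s_j(\omega)|\bigr|\lesssim\delta_T .
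\end{equation}

Thus $s_0$ is constant on each of the two halves of the orbit, and the two values are opposite. If $\Re\zeta\in\alpha\Z$, the halves intersect. If $\Re\zeta\notin\alpha\Z$, then by Condition $(\mathbf Z)$ each half contains a point outside $Z$, and there $s_0\ge0$. In both cases $s_0=0$ on the orbit. So $G$ has exactly $\mu_\omega$ zeros in $D_\omega$.

We claim that
\begin{equation}\label{eq.power}
|s_j(\zeta)|\lesssim\delta_T^\theta,\qquad1\le j\le\mu .
\end{equation}
If the orbit contains a point $\omega\notin Z$, then $s_j(\omega)=0$, and \eqref{eq.chain} gives $|s_j(\zeta)|\lesssim\delta_T$. Otherwise $\zeta+2\alpha\Z\subset Z$. Then $\Re\zeta\in\alpha\Z$ by Condition $(\mathbf Z)$, and the orbit contains a point $\omega$ with $x:=\Re\omega\in\{0,\alpha\}$. On $D_\omega$ we have $|F(z)F(r_xz)|\ge c|z-\omega|^{2\mu_\omega}e^{(\Im z)^2}$. By \eqref{eq.cont}, every zero $z$ of $G$ in $D_\omega$ therefore satisfies $|z-\omega|^{2\mu_\omega}\lesssim\delta_T$. Using \eqref{eq.chain} again, we get $|s_j(\zeta)|\lesssim\delta_T^{1/(2\mu_\omega)}$. This proves \eqref{eq.power} with $\theta=1/(2\mu)$. If $\alpha\le\beta/2$, then $\mu_\omega=1$ in the second case by Lemma~\ref{lem.prog}, so we can take $\theta=\frac12$.

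\smallskip
\noindent\textbf{Step 3: Removing the zeros.}
For $\zeta\in Z\cap Q$, let $\chi_\zeta$ be the monic polynomial whose roots are the zeros of $G$ in $D_\zeta$. By \eqref{eq.power} and Newton's identities, the coefficients of $\chi_\zeta(z)-(z-\zeta)^{\mu_\zeta}$ in powers of $z-\zeta$ are $\lesssim\delta_T^\theta$. The product
$$\Pi(z):=\prod_{\zeta\in Z\cap Q}\frac{\chi_\zeta(z)}{(z-\zeta)^{\mu_\zeta}}$$
has $O(R)$ factors. Hence
\begin{equation}\label{eq.Pi}
|\Pi(z)-1|\lesssim\delta_T^\theta\qquad\text{if }\dist(z,Z\cap Q)\ge\rho .
\end{equation}
By \eqref{eq.refl}, $G$ has no zeros in $Q$ outside the discs $D_\zeta$, $\zeta\in Z'\cap Q$. So the meromorphic function $\Phi:=m/\Pi$ has neither zeros nor poles in $Q$, and we can write $\Phi=e^h$ there, with $h$ holomorphic. Outside the discs $|\Phi|\le Ce^{(\Im z)^2/2}$. By the maximum principle,
\begin{equation}\label{eq.crude}
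\Re h\le CR^2\qquad\text{on }Q .
\end{equation}

Let $Q_1:=\{|\Re z|\le2\alpha,\ |\Im z|<T'\}$ and $x\in X$. Every disc $D_\zeta$, $\zeta\in Z'$, that meets $Q_1$ has its closure in $Q\cap r_xQ$. By \eqref{eq.refl} and \eqref{eq.Pi}, we have $|\Phi(z)\overline{\Phi(r_xz)}-1|\lesssim\delta_T^\theta$ on the boundaries of these discs and on the part of $Q_1$ outside them. By the maximum principle this holds on all of $Q_1$. Since $h(z)+\overline{h(r_xz)}$ is continuous, and real for $\Re z=x$, it follows that
\begin{equation}\label{eq.odd}
\bigl|h(z)+\overline{h(r_xz)}\bigr|\lesssim\delta_T^\theta,\qquad z\in Q_1,\ x\in X .
\end{equation}
Applying this at $-\bar z$ with $x=0$ and $x=\alpha$, we get
\begin{equation}\label{eq.per}
|h(z+2\alpha)-h(z)|\lesssim\delta_T^\theta,\qquad z\in Q_1 .
\end{equation}

\smallskip
\noindent\textbf{Step 4: Construction of $P$ and proof of (i)--(iii).}
Let $|\Re z|\le\alpha$ and $|\Im z|\le T+3$. By the residue theorem,
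$$h(z)=\frac{\lambda}{4\pi i}\oint h(w)\cot\frac{\lambda(w-z)}2\,dw,$$
where the contour bounds the rectangle $|\Re(w-z)|\le\alpha$, $|\Im w|\le T+4$. The kernel is bounded on the contour and has period $2\alpha$. By \eqref{eq.per}, the vertical sides cancel up to an error $\lesssim\delta_T^\theta$. With an error of the same size, the horizontal sides can be shifted to $|\Re w|\le\alpha$. The two shifted integrals define a function $\tilde h$ that is holomorphic and $2\alpha$-periodic in $|\Im z|<T+4$. Put
$$iP(z):=\tfrac12\bigl(\tilde h(z)-\overline{\tilde h(-\bar z)}\bigr).$$
Then $P(z)=\overline{P(-\bar z)}$, so $P(z)=\sum_kp_ke^{ik\lambda z}$ with real $p_k$. By \eqref{eq.odd} with $x=0$ and by \eqref{eq.per},
\begin{equation}\label{eq.hP}
|h(z)-iP(z)|\lesssim\delta_T^\theta,\qquad-\alpha\le\Re z\le3\alpha,\quad|\Im z|\le T+3 .
\end{equation}

The function $\Theta\cdot(\Pi-1)$ is entire. By \eqref{eq.Pi} and the maximum principle, it is $\lesssim\delta_T^\theta$ on $Q$. Hence $|F\Pi-F|\lesssim\delta_T^\theta e^{(\Im z)^2/2}$ on $Q$. Since $G=F\Pi e^h$ and $P(iy)$ is real, (i) follows from \eqref{eq.hP}.

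Next, we have
\begin{equation}\label{eq.sine}
\Re\bigl(iP(x+iy)\bigr)=-\sum_{k\ge1}\bigl(p_ke^{-k\lambda y}-p_{-k}e^{k\lambda y}\bigr)\sin k\lambda x .
\end{equation}
For $|y|\le T+3$ this is at most $CR^2$, by \eqref{eq.crude} and \eqref{eq.hP}. It is odd in $x$, so the same bound holds for its modulus. Therefore $|p_ke^{-k\lambda y}-p_{-k}e^{k\lambda y}|\le CR^2$. Taking $y=\pm(T+1)$ and solving for $p_{\pm k}$ gives (ii).

If $x_0\in X\cap(0,\alpha)$, then \eqref{eq.odd} and \eqref{eq.hP} give $|P(z)-P(z-2x_0)|\lesssim\delta_T^\theta$ for $|\Re z|\le\alpha$ and $|\Im z|\le T+3$. The Fourier coefficients of this difference are $p_k(1-e^{-2ik\lambda x_0})$. Computing them on the lines $\Im z=\pm(T+1)$ gives (iii).

\smallskip
\noindent\textbf{Step 5: Proof of (iv).}
Let $-\alpha\in X$ and $T=R-C_0$. From now on, constants $C$ may depend on $C_0$. We first bound $\log|\Phi(x+it)|$ for $x\in\{-\alpha,0,\alpha\}$. For $|t|<T'$ it is at most $\eta_T$, by \eqref{eq.odd}. For $|t|\ge T'$ we have $|\Pi|\ge\frac12$ by \eqref{eq.Pi}. On the line $\Re z=x$, put
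$$w_1(t)=\delta^{-1}\bigl||G|^2-|F|^2\bigr|e^{-2t^2},\qquad w_2(t)=e^{t^2}|F|^{-2}=e^{x^2}|\Theta|^{-2}.$$
Then $|m|^2\le1+w_1w_2e^{t^2-R^2}\le(1+w_1)(1+w_2)e^{(t^2-R^2)_+}$. Hence
\begin{equation}\label{eq.bdry}
\log|\Phi(x+it)|\le\tfrac12(t^2-R^2)_++v(t),\qquad|t|\ge T',
\end{equation}
where $v=\log2+\frac12w_1+\frac12\log(1+w_2)$. The integrals of $v$ over unit intervals are bounded by a constant. Indeed, $\int_\R w_1\le\pi$ by \eqref{eq.data}, and $\log(1+w_2)$ is periodic and locally integrable.

Let $S$ be one of the strips $0<\pm\Re z<\alpha$. We have
$$\Phi(z)e^{z^2/2}=\frac{G(z)e^{z^2}}{\Theta(z)\Pi(z)},$$
where the numerator and the denominator are entire and bounded on $\overline S$. We use the canonical factorization of bounded holomorphic functions \cite[Chapter 2]{Dur}, transferred to $S$. Since $\Theta\Pi$ is entire, its singular measure is carried by the two ends of $S$. A mass at one end would force $\Theta\Pi$ to tend to zero along the middle line of $S$. This is impossible, as $\Theta$ is periodic and $\Pi\to1$. So the denominator has no singular factor. Moreover, $\Re z^2$ is the Poisson integral of its boundary values. We obtain the Poisson--Jensen inequality
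\begin{equation}\label{eq.PJ}
\log|\Phi(z)|\le\int_{\partial S}\log|\Phi|\,d\omega_z+\sum_\zeta\mathfrak g_S(z,\zeta),\qquad z\in S .
\end{equation}
Here $\omega_z$ is the harmonic measure, $\mathfrak g_S$ is the Green function, and $\zeta$ runs over the poles of $\Phi$ in $S$, with multiplicity. These poles are zeros of $F$ with $|\Im\zeta|\ge T'$, so there are boundedly many per unit height.

For $z=x+iy\in S$, the densities of $\omega_z$ on the two boundary lines are
$$\frac1{2\alpha}\,\frac{|\sin\lambda x|}{\cosh\lambda(t-y)\mp\cos\lambda x}=\frac{|\sin\lambda x|}{\alpha}e^{-\lambda|t-y|}+O\bigl(e^{-2\lambda|t-y|}\bigr),\qquad|t-y|\ge1,$$
and $\mathfrak g_S(z,\zeta)\le Ce^{-\lambda|\Im\zeta-y|}$ for $|\Im\zeta-y|\ge1$. Take $y=\pm R/2$. Since $T'\ge R-C_0$, the poles, the term $v$ in \eqref{eq.bdry} and the range $|t|<T'$ together contribute at most $Ce^{-\lambda R/2}$ to \eqref{eq.PJ}. The main term in \eqref{eq.bdry} contributes
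$$\frac{2|\sin\lambda x|}{\alpha}\int_R^\infty\frac{t^2-R^2}2\,e^{-\lambda(t-R/2)}dt+O(Re^{-\lambda R})=\Bigl(\frac{2R}{\alpha\lambda^2}|\sin\lambda x|+O(1)\Bigr)e^{-\lambda R/2}.$$
Recall that $\alpha\lambda=\pi$. Using both strips and \eqref{eq.hP}, we get
$$\Re\bigl(iP(x\pm iR/2)\bigr)\le\Bigl(\frac{2R}{\pi\lambda}|\sin\lambda x|+C\Bigr)e^{-\lambda R/2},\qquad|x|\le\alpha .$$
The left side is odd in $x$, so the same bound holds for its modulus. We multiply by $\frac2\alpha\sin\lambda x$ and integrate over $(0,\alpha)$. By \eqref{eq.sine},
$$\bigl|p_1e^{\mp\lambda R/2}-p_{-1}e^{\pm\lambda R/2}\bigr|\le\Bigl(\frac{2R}{\pi\lambda}+C\Bigr)e^{-\lambda R/2}.$$
Since $|p_{\pm1}|\le1$ by (ii), this gives $|p_{\pm1}|\le\varepsilon_\delta+Ce^{-\lambda R}$, which is (iv). \qed

\end{document}
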